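# Optimal Rates in Wavelet Estimation of Copulas for Time Series under Covariance Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study wavelet estimators of the copula of a $d$-dimensional time series. The observations share a distribution with continuous margins, and serial dependence is restricted only through pairs of observations. If the empirical distribution function has variance at most $v$ at every point, the linear estimator at a fine enough resolution has mean uniform error $O(v^{1/3})$, up to a logarithmic factor, in every dimension. For laws bounded by a multiple of an atomless product measure the bound is $v^{1/3}\{\log(e/v)\}^{2(d-1)/3}$. For compactly supported densities of Hölder smoothness $s$, a sparse wavelet estimator tuned to $s$ and $v$ attains $v^{(s+d)/(2s+3d)}$. The last two rates are minimax when $v=T^{-\gamma}$, where $T$ is the sample size and $0<\gamma\le1$, and the empirical copula fails to attain the second. For pairwise independent series the minimax rate is $T^{-1/2}(\log T)^d$.

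**KEYWORDS:** copula, minimax rate, pairwise independence, time series, wavelet estimators

## 1 Introduction

A copula describes the dependence among the components of a random vector separately from their marginal laws. In finance and econometrics it usually has to be estimated from a time series whose serial dependence is only partly understood. It is therefore useful to know how accurately this can be done when only covariances between observations are controlled.

Morettin, Toloi, Chiann and de Miranda (2011), MTCM from here on, introduced a wavelet estimator for this setting. Their main result, Theorem 5, states that it converges in probability at each interior point of the unit cube. They assume a bounded density, a Lipschitz distribution function and marginal densities locally bounded away from zero. Their dependence condition makes the variances of the empirical wavelet coefficients tend to zero uniformly. They do not assume stationarity, and they give no rate. The functional limit theorems available for copula estimators, reviewed in Section 3, need more than such covariance conditions.

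In this paper we determine the optimal rates. Let $v_T$ be the largest pointwise variance of the empirical distribution function. With continuous margins and resolution tending to infinity, the condition $v_T\to0$ already gives uniform consistency, and it follows from the assumptions of MTCM. Now suppose that $v_T\le T^{-\gamma}$, with $0<\gamma\le1$. We prove the following.

1. For every copula, the estimator of MTCM at a fine enough resolution has mean uniform error $O(T^{-\gamma/3}(\log T)^{d-1})$. The standard bracketing bound is $T^{-\gamma/(d+2)}$.
2. If the law is bounded by a multiple of an atomless product measure, the error is $O(T^{-\gamma/3}(\log T)^{2(d-1)/3})$. No estimator improves either the power or the logarithm.
3. If the density is compactly supported and has Hölder smoothness $s$, the minimax rate is $T^{-\gamma(s+d)/(2s+3d)}$. A sparse wavelet estimator that uses $s$ and $\gamma$ attains it. The empirical copula is slower by a power of $T$ in the worst case.

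We also show that the minimax rate for stationary, pairwise independent series is exactly $T^{-1/2}(\log T)^d$, for any finite Hölder smoothness of the copula density. This is the case in which all the dependence coefficients of MTCM vanish.

The main tool is a sharp inequality between the uniform and the $L_2$ distances of two distribution functions, one of which has a bounded density.

Section 2 fixes the notation and Section 3 reviews earlier work. The estimators are defined in Section 4 and the results are stated in Section 5. Section 6 gives examples and Section 7 lists what remains open. All proofs are in the Appendix.

## 2 Background

Throughout, $d\ge2$ is fixed, $\lambda$ is Lebesgue measure, $\partial=\partial_1\cdots\partial_d$ and $L(v)=\log(e/v)$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $d$, on the wavelet, and on $s$ and $\gamma$ when these appear. The norm $\|\cdot\|_{C^s}$ is the usual Hölder norm, with derivatives up to order $\lceil s\rceil-1$.

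### 2.1 Copulas

Let $F$ be a distribution function (d.f.) on $\mathbb R^d$ with law $P$ and continuous margins $F_1,\dots,F_d$. There is a unique copula $C$ such that $F(\mathbf x)=C(F_1(x_1),\dots,F_d(x_d))$, and

$$|C(\mathbf u)-C(\mathbf u')|\le\sum_{i=1}^d|u_i-u_i'|.\tag{1}$$

See Nelsen (2006). The independence copula is denoted by $\Pi$.

For any real function $G$ on $[-\infty,\infty]^d$, let $G_i$ be obtained by setting all arguments but the $i$th equal to $+\infty$. Define

$$C_G(\mathbf u)=G(\hat x_1,\dots,\hat x_d),\qquad \hat x_i=\inf\{y\in\mathbb R:G_i(y)\ge u_i\}.\tag{2}$$

### 2.2 Wavelets

Let $\phi,\psi$ be the Haar pair or a continuous, compactly supported Daubechies pair; see Daubechies (1992). Put $\psi_{0,k}(x)=\phi(x-k)$ and $\psi_{j,k}(x)=2^{(j-1)/2}\psi(2^{j-1}x-k)$ for $j\ge1$. Thus the scales of the mother wavelets are numbered one higher than in MTCM. We use the standard identities $\int\phi=1$, $\int\psi=0$, $\sum_k\phi(x-k)=1$ and

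$$\sum_{j=0}^{n}\sum_k\psi_{j,k}(z)\psi_{j,k}(y)=2^n\sum_k\phi(2^nz-k)\phi(2^ny-k)=:\Gamma_n(z,y).\tag{3}$$

For $\mathbf j\in\mathbb N_0^d$ and $\mathbf k\in\mathbb Z^d$, write $|\mathbf j|=\sum_ij_i$, $|\mathbf j|_\infty=\max_ij_i$ and

$$\psi_{\mathbf j,\mathbf k}(\mathbf x)=\prod_i\psi_{j_i,k_i}(x_i),\qquad \Psi_{\mathbf j,\mathbf k}(\mathbf x)=\int_{\mathbf y\le\mathbf x}\psi_{\mathbf j,\mathbf k}(\mathbf y)\,d\mathbf y.$$

### 2.3 Empirical distribution functions

Given vectors $\mathbf X_1,\dots,\mathbf X_T$, each with d.f. $F$, let $\mu_T$ be their empirical measure and $F_T$ their empirical d.f. The empirical copula is $C_T=C_{F_T}$. Set

$$\Delta_T=\|F_T-F\|_\infty,\qquad v_T=\sup_{\mathbf x}\operatorname{Var}F_T(\mathbf x).$$

Let $\mathcal G_N$ be the grid formed by marginal quantiles of orders $0,1/N,\dots,1$, the extreme ones being $\mp\infty$. Monotonicity and (1) give

$$\Delta_T\le\max_{\mathbf x\in\mathcal G_N}|F_T(\mathbf x)-F(\mathbf x)|+d/N.\tag{4}$$

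## 3 Estimation for i.i.d. and time series data

### 3.1 Estimation for i.i.d. data

For independent observations the empirical copula has error of order $T^{-1/2}$. Gaussian limits were obtained by Fermanian et al. (2004) and, under weaker smoothness, by Segers (2012). Wavelet estimators of the copula density are studied by Genest et al. (2009) and Seck and Mamane (2023).

### 3.2 Estimation for time series data

*Mixing conditions.* Fermanian and Scaillet (2003) treat kernel estimators under strong mixing. For smooth copulas, Bücher and Volgushev (2013) deduce weak convergence of the empirical copula process from that of the ordinary empirical process. The latter holds for stationary series with strong mixing coefficients $O(k^{-a})$, $a>1$; see Rio (2017, ch. 7) and Bücher (2015). Kojadinovic and Yi (2024) show that a large class of smoothed estimators has the same limit as the empirical copula. These mixing conditions involve the whole past and future of the series.

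*Conditions on pairs.* Glivenko–Cantelli theorems under covariance conditions are given by Yu (1993), for associated sequences, and by Sangaré et al. (2020). A rate follows from (4), which gives $E\Delta_T\le(N+1)^{d/2}v_T^{1/2}+d/N$ and hence

$$E\Delta_T\le Kv_T^{1/(d+2)}.\tag{5}$$

The deterministic counterpart is the bound $\|D\|_\infty\le K\|D\|_2^{2/(d+2)}$ for the discrepancy function $D$ of a point set in the unit cube. See Niederreiter et al. (1990) and Drmota and Tichy (1997, ch. 1). For $d=1$ the exponent $2/3$ is that of LeVeque (1965).

For real stationary series with summable pairwise mixing coefficients, Rio (2017, ch. 7) proves $E\Delta_T^2=O(T^{-1}\log^2T)$ by a Rademacher–Menshov argument. Theorem 3(iii) below is a routine multivariate version of that argument; our contribution there is the matching lower bound for all estimators.

The closest lower bound we know is due to Narayanan (2018). He constructs a random walk with $n$ pairwise independent steps whose expected maximum has order $\sqrt n\log n$. Our proof of Theorem 5(iii) uses two ideas found there: a randomly shifted harmonic profile, and a mixture that cancels correlations. For the analogous logarithms in multiple orthogonal series, see Móricz and Tandori (1980).

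## 4 Wavelet estimators

The following assumption is in force in the rest of the paper.

**Assumption A1.** *All the vectors $\mathbf X_t$ have the same d.f. $F$, and its margins are continuous.*

Neither stationarity nor a density is required. Let

$$\hat\beta_{\mathbf j,\mathbf k}=\frac1T\sum_{t=1}^T\psi_{\mathbf j,\mathbf k}(\mathbf X_t),\qquad\beta_{\mathbf j,\mathbf k}=E\hat\beta_{\mathbf j,\mathbf k}.$$

For a finite set $\Lambda\subset\mathbb N_0^d$ of scales, define

$$\hat F_\Lambda=\sum_{\mathbf j\in\Lambda}\sum_{\mathbf k}\hat\beta_{\mathbf j,\mathbf k}\Psi_{\mathbf j,\mathbf k},\qquad\hat C_\Lambda=C_{\hat F_\Lambda}.\tag{6}$$

The rectangular choice $\Lambda=\{\mathbf j:\mathbf j\le J\}$, with $J=(J_1,\dots,J_d)$, gives the estimators of MTCM, which we write $\hat F_J$ and $\hat C_J$. The effect of the resolution is measured by

$$\omega_J=\sum_{i=1}^d\sup_x\{F_i(x+2^{-J_i})-F_i(x)\}.$$

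This tends to zero as $\min_iJ_i\to\infty$. For Lipschitz margins it is $O(1/T)$ when $2^{J_i}\ge T$ for all $i$.

For smooth densities we use the sparse set

$$\Lambda(s,v)=\{\mathbf j:\ 2^{3|\mathbf j|+2s|\mathbf j|_\infty}\le1/v\}.\tag{7}$$

Index sets that combine $|\mathbf j|$ and $|\mathbf j|_\infty$ are familiar in approximation theory; see Griebel and Knapek (2000).

## 5 Properties of the estimators

Besides $v_T$, we use two measures of pairwise dependence:

$$a_T=\frac1{T^2}\sum_{t,t'=1}^T\alpha(\mathbf X_t,\mathbf X_{t'}),\qquad b_T=\sup_{\mathbf j,\mathbf k}\operatorname{Var}\hat\beta_{\mathbf j,\mathbf k}.$$

Here $\alpha(\mathbf X,\mathbf Y)=\sup_{A,B}|\operatorname{Cov}(1_A(\mathbf X),1_B(\mathbf Y))|$, over Borel sets. By Theorem 1(ii) of MTCM, their Assumptions 1 and 3 imply $b_T\to0$.

Some of the results need one of the following conditions.

**Assumption A2.** *$P\le M\,Q_1\otimes\cdots\otimes Q_d$ for a constant $M$ and some atomless probability measures $Q_i$ on $\mathbb R$.*

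**Assumption A3.** *$P$ has a density $f$ that vanishes outside $[0,1]^d$, with $\|f\|_{C^s(\mathbb R^d)}\le M$ for some $s>0$. The functions $\phi,\psi$ are continuously differentiable, and $\int x^l\psi(x)\,dx=0$ for all integers $0\le l<s$.*

The first result removes the density and smoothness conditions from Theorems 4 and 5 of MTCM.

**Theorem 1.** *Let $\min_iJ_i\to\infty$, at any speed, as $T\to\infty$. Then $\|\hat F_J-F\|_\infty\to0$ in probability if and only if $v_T\to0$. In that case $E\|\hat C_J-C\|_\infty\to0$. Moreover, $v_T\to0$ whenever $\operatorname{Var}\hat\beta_{\mathbf j,\mathbf k}\to0$ for each fixed $(\mathbf j,\mathbf k)$.*

The next result is deterministic. It replaces the exponent $2/(d+2)$ of Section 3.2 by $2/3$, at the price of a logarithm.

**Theorem 2.** *Let $\mu$ and $\nu$ be probability measures on $[0,1]^d$, with $\nu\le M\lambda$. Let $D$ be the difference of their d.f.'s, with norms taken on $[0,1]^d$. For every $0<\delta\le1$,*

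$$\|D\|_\infty\le K\left\{M\delta L(\delta)^{d-1}+\delta^{-1/2}L(\delta)^{(d-1)/2}\|D\|_2\right\}.\tag{8}$$

*Consequently,*

$$\|D\|_\infty\le KM\left\{\|D\|_2\,L(\|D\|_2)^{d-1}\right\}^{2/3}.\tag{9}$$

*The order in (9) is attained with $\nu=\lambda$, along a sequence of copulas tending to $\Pi$.*

We now state the main upper bound. It holds for every sample size and places no upper limit on the resolution.

**Theorem 3.** *Let $0<v\le1$. For all $T$ and $J$,*

$$E\|\hat F_J-F\|_\infty+E\|\hat C_J-C\|_\infty\le K(r+\omega_J),\qquad E\|C_T-C\|_\infty\le Kr,\tag{10}$$

*where one may take*

*(i) $r=v^{1/3}L(v)^{d-1}$, if $v_T\le v$;*

*(ii) $r=Mv^{1/3}L(v)^{2(d-1)/3}$, if $v_T\le v$ and Assumption A2 holds;*

*(iii) $r=v^{1/2}L(v)^d$, if $a_T\le v$;*

*(iv) $r=Mv^{1/2}L(v)^d$, if $b_T\le v$, $P$ is concentrated on $[0,1]^d$ and the margins have densities bounded by $M$.*

For smooth densities, discarding scales raises the exponent above $1/3$.

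**Theorem 4.** *Let Assumption A3 hold, let $v_T\le v\le1$, and take $\Lambda=\Lambda(s,v)$. Then*

$$E\|\hat F_\Lambda-F\|_\infty+E\|\hat C_\Lambda-C\|_\infty\le KMv^{(s+d)/(2s+3d)}.\tag{11}$$

For the lower bounds, fix any continuous margins, which may be known to the statistician. Consider strictly stationary ergodic processes with these margins and with a copula density $c$ satisfying $1/2\le c\le3/2$. For $0<\gamma\le1$ and $s>0$, define three classes of such processes:

- $\mathcal S(\gamma)$: those with $v_n\le n^{-\gamma}$ for every $n\ge1$;
- $\mathcal S(\gamma,s)$: the members of $\mathcal S(\gamma)$ with $\|c\|_{C^s([0,1]^d)}\le2$;
- $\mathcal P(s)$: those with pairwise independent $\mathbf X_t$ and $\|c\|_{C^s([0,1]^d)}\le2$.

The minimax risk of a class $\mathcal A$ is $\mathcal R_T(\mathcal A)=\inf_{\check C}\sup_{\mathcal A}E\|\check C-C\|_\infty$, where $\check C$ ranges over all estimators based on $\mathbf X_1,\dots,\mathbf X_T$.

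**Theorem 5.** *For all sufficiently large $T$:*

*(i) $\mathcal R_T(\mathcal S(\gamma))\ge\kappa T^{-\gamma/3}(\log T)^{2(d-1)/3}$.*

*(ii) $\mathcal R_T(\mathcal S(\gamma,s))\ge\kappa T^{-\gamma(s+d)/(2s+3d)}$.*

*(iii) $\mathcal R_T(\mathcal P(s))\ge\kappa T^{-1/2}(\log T)^d$.*

*(iv) There is a process in $\mathcal S(\gamma)$ with $C=\Pi$, hence in every $\mathcal S(\gamma,s)$, for which $E\|C_T-C\|_\infty\ge\kappa T^{-\gamma/3}(\log T)^{2(d-1)/3}$. The same bound holds for every $\hat C_J$ with $\omega_J\le T^{-1/2}$.*

As usual for minimax bounds, the unfavorable processes depend on $T$.

These bounds match the upper bounds. Members of $\mathcal S(\gamma)$ satisfy Assumption A2 with $M=3/2$. Pairwise independence gives $a_T\le1/T$, and also $b_T\le\|f\|_\infty/T$ if there is a bounded density $f$. Finally, suppose that all margins have a density $w\in C^\infty(\mathbb R)$ supported in $[0,1]$. Then $f(\mathbf x)=c(F_1(x_1),\dots,F_d(x_d))\prod_iw(x_i)$ satisfies Assumption A3, with one constant $M$, throughout $\mathcal S(\gamma,s)$. We obtain Table 1.

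**Table 1: Exact minimax orders in the uniform norm**

| Class | Order | Attained by |
|---|---|---|
| $\mathcal S(\gamma)$ | $T^{-\gamma/3}(\log T)^{2(d-1)/3}$ | $\hat C_J$ with $\omega_J\le T^{-1/2}$ |
| $\mathcal S(\gamma,s)$, marginal density $w$ | $T^{-\gamma(s+d)/(2s+3d)}$ | $\hat C_\Lambda$ with $\Lambda=\Lambda(s,T^{-\gamma})$ |
| $\mathcal P(s)$ | $T^{-1/2}(\log T)^d$ | $\hat C_J$ with $\omega_J\le T^{-1/2}$ |

## 6 Some examples

(1) Assumption A2 holds, for any continuous margins, if the copula density is bounded by a product of integrable functions of single coordinates. This includes all bounded copula densities. It also includes the nonsingular Gaussian and Student copulas. Indeed, for some $\varepsilon>0$ the underlying densities are bounded by a multiple of

$$(1+\|\mathbf x\|)^{-d-\varepsilon}\le\prod_i(1+|x_i|)^{-1-\varepsilon/d},$$

and a product bound is preserved by the change to uniform margins.

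(2) Suppose that $|\operatorname{Cov}(1\{\mathbf X_t\le\mathbf x\},1\{\mathbf X_{t+k}\le\mathbf x\})|\le\rho_k$ for all $t$ and $\mathbf x$. If $\rho_k=O(k^{-\gamma})$ with $0<\gamma<1$, which allows long memory, then $v_T=O(T^{-\gamma})$. If $\sum_k\rho_k<\infty$, then $v_T=O(1/T)$.

In the summable case with $d=2$, (5) gives $T^{-1/4}$, Theorem 3(ii) gives $T^{-1/3}(\log T)^{2/3}$, and Theorem 4 with $s=2$ gives $T^{-2/5}$. With $d=10$, (5) gives $T^{-1/12}$ and Theorem 3(ii) gives $T^{-1/3}(\log T)^6$.

## 7 Further remarks

In the mixing theory of Section 3.2, smoothing leaves the rate of a copula estimator unchanged. Theorems 4 and 5(iv) show that under covariance conditions it can improve the worst-case rate by a power of $T$. The rectangular estimator also keeps the usual rate under mixing: by Lemma 1 below, $\|\hat C_J-C\|_\infty=O_P(T^{-1/2}+\omega_J)$ whenever $\Delta_T=O_P(T^{-1/2})$.

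Three questions are not settled here. Without Assumption A2, the power $1/3$ is optimal, but we only show that the exponent of the logarithm lies between $2(d-1)/3$ and $d-1$. The set (7) requires $s$ and a bound for $v_T$, and we have not studied adaptive choices. Finally, we prove no limit distribution. MTCM conjecture a Gaussian one, and Theorem 5(iii) shows that their conditions cannot give a root-$T$ bound for the mean uniform error that is uniform over the model.

## Appendix

**Lemma 1.** *For any bounded $G$, $\|C_G-C\|_\infty\le(d+1)\|G-F\|_\infty$. Moreover,*

$$\|\hat F_J-F\|_\infty\le K(\Delta_T+\omega_J),\qquad\sup_{\mathbf x}E|\hat F_J(\mathbf x)-F_T(\mathbf x)|\le K\omega_J.\tag{12}$$

**Proof.** Let $\varepsilon=\|G-F\|_\infty$ and let $\hat x_i$ be as in (2). For $y<\hat x_i$ we have $F_i(y)\le u_i+\varepsilon$. If $\hat x_i<\infty$, there are points $y\ge\hat x_i$ converging to $\hat x_i$ with $F_i(y)\ge u_i-\varepsilon$. Continuity of $F_i$ gives $|F_i(\hat x_i)-u_i|\le\varepsilon$, also when $\hat x_i=\pm\infty$. The first claim now follows from (1).

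By (3), $\hat F_J(\mathbf x)=\int g_{\mathbf x}\,d\mu_T$, where

$$g_{\mathbf x}(\mathbf y)=\prod_i\int_{-\infty}^{x_i}\Gamma_{J_i}(z,y_i)\,dz.$$

We have $\int\Gamma_n(z,y)\,dz=1$ and $\int|\Gamma_n(z,y)|\,dz\le K$. Also $\Gamma_n(z,y)=0$ for $|z-y|>a2^{-n}$, where $a$ is the length of the support of $\phi$. Hence

$$|g_{\mathbf x}(\mathbf y)-1\{\mathbf y\le\mathbf x\}|\le K\sum_i1\{|y_i-x_i|\le a2^{-J_i}\}.$$

Each strip on the right has $P$-measure at most $K\omega_J$ and $\mu_T$-measure at most $K\omega_J+2\Delta_T$. Integration gives (12). ∎

**Lemma 2.** *Let $P$ be concentrated on $[0,1]^d$, and let $\mathcal K_{\mathbf j}$ be the set of $\mathbf k$ for which the support of $\psi_{\mathbf j,\mathbf k}$ meets $[0,1]^d$. For any real numbers $z_{\mathbf k}$,*

$$\Big\|\sum_{\mathbf k\in\mathcal K_{\mathbf j}}z_{\mathbf k}\Psi_{\mathbf j,\mathbf k}\Big\|_\infty\le K2^{-|\mathbf j|/2}\max_{\mathbf k}|z_{\mathbf k}|.\tag{13}$$

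*Furthermore,*

$$E\Big\|\sum_{\mathbf k}(\hat\beta_{\mathbf j,\mathbf k}-\beta_{\mathbf j,\mathbf k})\Psi_{\mathbf j,\mathbf k}\Big\|_\infty\le K\max_{\mathbf k}(\operatorname{Var}\hat\beta_{\mathbf j,\mathbf k})^{1/2}.\tag{14}$$

**Proof.** We have $|\Psi_{\mathbf j,\mathbf k}|\le K2^{-|\mathbf j|/2}$. If $j_i=0$, only boundedly many values of $k_i$ occur in $\mathcal K_{\mathbf j}$. If $j_i\ge1$, the primitive of $\psi_{j_i,k_i}$ vanishes outside the supporting interval of $\psi_{j_i,k_i}$. So at most $K$ terms in (13) are nonzero at any point, which proves (13).

The coefficients outside $\mathcal K_{\mathbf j}$ vanish almost surely, and $\#\mathcal K_{\mathbf j}\le K2^{|\mathbf j|}$. Bounding the maximum in (13) by the square root of the sum of squares gives (14). ∎

**Proof of Theorem 1.** If $v_T\to0$, then (5) and Lemma 1 give both convergences. Conversely, suppose that $\|\hat F_J-F\|_\infty\to0$ in probability. This variable is bounded, by (12), so its mean tends to zero. Then

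$$v_T\le\sup_{\mathbf x}E|F_T(\mathbf x)-F(\mathbf x)|\le E\|\hat F_J-F\|_\infty+K\omega_J\to0.$$

For the last claim, fix a resolution $J'$ and a bounded box $B=\prod_i(x_i,x_i']$. The increment of $\hat F_{J'}$ over $B$ is a fixed finite linear combination of empirical coefficients, so its variance tends to zero. By (12), it differs from $\mu_T(B)$ by at most $K\omega_{J'}$ in mean. Letting $T\to\infty$ and then $J'\to\infty$ gives $E|\mu_T(B)-P(B)|\to0$.

Since $E|\mu_T(A)-P(A)|\le2P(A)$ for every Borel set $A$, this convergence extends to the sets $\{\mathbf y\le\mathbf x\}$. By (4), $E\Delta_T\to0$, and $v_T\le E\Delta_T$. ∎

**Proof of Theorem 2.** Let $B=\prod_i(a_i,b_i)$ be an open box in $[0,1]^d$. We approximate its indicator from below, changing it only where the *product* of the distances to the faces is small.

Let $H:\mathbb R\to[0,1]$ be a fixed smooth function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define

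$$\rho_i(y)=\max\{0,\min(y-a_i,b_i-y)\},\qquad\Phi(\mathbf t)=H(t_1\cdots t_d/\delta),$$

and $g(\mathbf y)=\Phi(\rho_1(y_1),\dots,\rho_d(y_d))$. Then $0\le g\le1_B$, and $g=1$ on $B\setminus A$, where

$$A=\Big\{\mathbf y\in B:\prod_i\rho_i(y_i)\le2\delta\Big\}.$$

For $0<z\le1$, the set $\{\mathbf t\in[0,1]^d:t_1\cdots t_d\le z\}$ has volume $z\sum_{l<d}\{\log(1/z)\}^l/l!$. Splitting $B$ into $2^d$ parts at its center, we get

$$\lambda(A)\le K\delta L(\delta)^{d-1}.\tag{15}$$

The function $H_d=(z\,d/dz)^dH$ is bounded and supported in $[1,2]$, and

$$t_1\cdots t_d\,\partial\Phi(\mathbf t)=H_d(t_1\cdots t_d/\delta).$$

Therefore $\partial g(\mathbf y):=(\partial\Phi)(\rho_1(y_1),\dots,\rho_d(y_d))\prod_i\rho_i'(y_i)$ satisfies $|\partial g|\le K\delta^{-1}1_A$ almost everywhere.

The $\rho_i$ are Lipschitz with $\rho_i(1)=0$, and $\Phi$ vanishes near the coordinate hyperplanes. Integrating one variable at a time gives $g(\mathbf y)=(-1)^d\int_{[\mathbf y,\mathbf 1]}\partial g\,d\lambda$. By Fubini's theorem and the Cauchy–Schwarz inequality,

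$$\Big|\int g\,d(\mu-\nu)\Big|=\Big|\int D\,\partial g\,d\lambda\Big|\le K\delta^{-1}\lambda(A)^{1/2}\|D\|_2.$$

Since $\mu(B)\ge\int g\,d\mu$ and $\int g\,d\nu\ge\nu(B)-M\lambda(A)$, (15) yields

$$\mu(B)\ge\nu(B)-\varepsilon,\tag{16}$$

where $\varepsilon$ has the form of the right side of (8) and does not depend on $B$.

A point $\mathbf x$ determines $2^d$ disjoint open boxes, possibly empty, with sides $(0,x_i)$ or $(x_i,1)$. Their $\nu$-measures add up to one. One of them lies in $[\mathbf 0,\mathbf x]$ and has the same $\nu$-measure, and the others are disjoint from $[\mathbf 0,\mathbf x]$. Applying (16) to each gives

$$-\varepsilon\le\mu([\mathbf 0,\mathbf x])-\nu([\mathbf 0,\mathbf x])\le(2^d-1)\varepsilon.$$

This proves (8). If $\sigma=\|D\|_2>0$, take $\delta=\sigma^{2/3}L(\sigma)^{-(d-1)/3}$. Then $L(\delta)\le KL(\sigma)$, and (9) follows. If $\sigma=0$, let $\delta\to0$.

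For sharpness we add bumps on boxes of equal volume, a device that goes back to Roth (1954). Fix a smooth $\vartheta:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. For large $n$, let $\mathcal J_n=\{\mathbf j:|\mathbf j|=n,\ j_i\ge2\text{ for all }i\}$ and

$$G_n(\mathbf z)=\kappa2^{-n}\sum_{\mathbf j\in\mathcal J_n}\prod_i\vartheta(2^{j_i}z_i).$$

This function is supported in $[-1/4,1/4]^d$. The mixed derivative of the $\mathbf j$th term vanishes unless $2^{-j_i-1}<|z_i|<2^{-j_i}$ for all $i$. These sets are disjoint for different $\mathbf j$, so $|\partial G_n|\le\kappa\|\vartheta'\|_\infty^d\le1/4$ for small $\kappa$.

The supports of the terms $\mathbf j$ and $\mathbf j'$ intersect in volume at most

$$2^d2^{-\sum_i\max(j_i,j_i')}=2^{d-n}2^{-\sum_i|j_i-j_i'|/2}.$$

The last factor has a bounded sum over $\mathbf j'$, and $\#\mathcal J_n$ has order $n^{d-1}$. Hence

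$$\|G_n\|_\infty=G_n(\mathbf 0)\ge\kappa2^{-n}n^{d-1},\qquad\int G_n^2\,d\lambda\le K2^{-3n}n^{d-1}.\tag{17}$$

The function $\Pi(\mathbf u)+G_n(u_1-\tfrac12,\dots,u_d-\tfrac12)$ is a copula, and (17) shows that it attains the order in (9). ∎

**Proof of Theorem 3.** By Lemma 1, it suffices to prove $E\Delta_T\le Kr$ in each case.

(i) We use the range tree decomposition of Bentley (1980), built from conditional quantiles of $P$. Fix $n\ge0$. We define boxes of generations $0,\dots,d-1$. A box of generation $i$ restricts only the first $i$ coordinates. It has a label $(j_1,\dots,j_i)$ with sum $m\le n$, and its $P$-measure is $2^{-m}$. Generation $0$ consists of $\mathbb R^d$.

Let $B$ have generation $i-1$ and measure $2^{-m}$, where $1\le i\le d$. Since $F_i$ is continuous, there are cut points $-\infty=q_0<\dots<q_{2^{n-m}}=\infty$, depending on $B$, such that each slice $B\cap\{q_{k-1}<y_i\le q_k\}$ has measure $2^{-n}$. If $i<d$, then for each $0\le j_i\le n-m$ we group consecutive slices into $2^{j_i}$ boxes of equal measure. These are the children of $B$, labelled by appending $j_i$ to the label of $B$.

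There are $2^{|\mathbf j|}$ boxes of generation $d-1$ with a given label $\mathbf j$. Let $\mathcal B_{\mathbf j}$ consist of the sets $B\cap\{y_d\le q_k\}$, $1\le k\le2^{n-|\mathbf j|}$, formed from these boxes. Then $\#\mathcal B_{\mathbf j}=2^n$.

Given $\mathbf x$, we approximate $\{\mathbf y\le\mathbf x\}$ in $d$ steps, starting with $\mathbb R^d$ as the only current box. At step $i$, in each current box $B$, replace the constraint $y_i\le x_i$ by $y_i\le q_k$, where $q_k$ is the largest cut point not exceeding $x_i$. If $i<d$, the binary expansion of $k$ writes $B\cap\{y_i\le q_k\}$ as a disjoint union of children with distinct labels. These become the current boxes.

The result is a subset of $\{\mathbf y\le\mathbf x\}$ that is a disjoint union of at most one member of each $\mathcal B_{\mathbf j}$. Rounding upwards instead gives a superset of the same form. At step $i$ there are at most $(n+1)^{i-1}$ roundings, and each changes the $P$-measure by at most $2^{-n}$. Therefore

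$$\Delta_T\le d(n+1)^{d-1}2^{-n}+\sum_{\mathbf j}\max_{B\in\mathcal B_{\mathbf j}}|\mu_T(B)-P(B)|.$$

Each $\mu_T(B)$ is a signed sum of at most $2^d$ values of $F_T$, so its variance is at most $4^dv$. Thus

$$E\Delta_T\le(n+1)^{d-1}\{d2^{-n}+2^d2^{n/2}v^{1/2}\}.$$

Take $n=\lceil\frac13\log_2(1/v)\rceil$.

(ii) Let $W_i$ be the d.f. of $Q_i$, and put $W(\mathbf x)=(W_1(x_1),\dots,W_d(x_d))$. The law $\nu$ of $W(\mathbf X_t)$ satisfies $\nu\le M\lambda$. Let $\mu$ be the empirical measure of these vectors, and let $D$ be as in Theorem 2.

Almost surely, $X_{it}$ avoids the countably many maximal closed intervals on which $W_i$ is constant. Hence $F_T-F=D\circ W$ almost surely. Since $W$ maps $[-\infty,\infty]^d$ onto $[0,1]^d$, we get $\Delta_T=\|D\|_\infty$ and $E\|D\|_2^2\le v$. Take expectations in (8), with $\delta=v^{1/3}L(v)^{-(d-1)/3}$.

(iii) Use the grid $\mathcal G_N$ with $N=2^n$. For $\mathbf j\in\{0,\dots,n\}^d$, let $\mathcal D_{\mathbf j}$ be the partition of $\mathbb R^d$ obtained by grouping the grid intervals of coordinate $i$ into $2^{j_i}$ consecutive groups of equal size.

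For any choice of signs $\epsilon_B$, the function $\sum_{B\in\mathcal D_{\mathbf j}}\epsilon_B1_B$ has the form $2\cdot1_A-1$. Its empirical mean therefore has variance at most $4a_T$. Averaging over all signs gives $\sum_{B\in\mathcal D_{\mathbf j}}\operatorname{Var}\mu_T(B)\le4v$.

For $\mathbf x\in\mathcal G_N$, the set $\{\mathbf y\le\mathbf x\}$ is a disjoint union of at most one member of each $\mathcal D_{\mathbf j}$. By (4),

$$E\Delta_T\le2(n+1)^dv^{1/2}+d2^{-n}.$$

Take $n=\lceil\frac12\log_2(1/v)\rceil$.

(iv) Let $J'=(n,\dots,n)$. By (14), $E\|\hat F_{J'}-E\hat F_{J'}\|_\infty\le K(n+1)^dv^{1/2}$. Applying the second bound of (12) at each grid point in (4), we obtain

$$E\Delta_T\le K(n+1)^dv^{1/2}+KM(N+1)^d2^{-n}+d/N.$$

Take $N=\lceil v^{-1/2}\rceil$ and $n=\lceil(d+1)\log_2N\rceil$. ∎

**Proof of Theorem 4.** Integration by parts gives

$$\hat\beta_{\mathbf j,\mathbf k}-\beta_{\mathbf j,\mathbf k}=(-1)^d\int(F_T-F)\,\partial\psi_{\mathbf j,\mathbf k}\,d\lambda.$$

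By Minkowski's inequality, the standard deviation of this variable is at most $v^{1/2}\|\partial\psi_{\mathbf j,\mathbf k}\|_1\le Kv^{1/2}2^{|\mathbf j|/2}$. By (14), a retained scale contributes at most $Kv^{1/2}2^{|\mathbf j|/2}$ to the mean error.

For $\mathbf j\ne\mathbf 0$, expand $f$ by Taylor's formula in a coordinate where $j_i$ is largest. The vanishing moments give

$$|\beta_{\mathbf j,\mathbf k}|\le KM2^{-|\mathbf j|/2-s|\mathbf j|_\infty},$$

and this bound is trivial for $\mathbf j=\mathbf 0$. By (13), $\|\sum_{\mathbf k}\beta_{\mathbf j,\mathbf k}\Psi_{\mathbf j,\mathbf k}\|_\infty\le KM2^{-|\mathbf j|-s|\mathbf j|_\infty}$. The sum of these functions over $\mathbf j$ converges uniformly. Its value is $F$, because $E\hat F_J\to F$ as $\min_iJ_i\to\infty$, by (12).

The set (7) retains a scale exactly when $v^{1/2}2^{|\mathbf j|/2}\le2^{-|\mathbf j|-s|\mathbf j|_\infty}$. Since $M\ge1$,

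$$E\|\hat F_\Lambda-F\|_\infty\le KM\sum_{\mathbf j}\min\{v^{1/2}2^{|\mathbf j|/2},\,2^{-|\mathbf j|-s|\mathbf j|_\infty}\}.\tag{18}$$

Put $m=|\mathbf j|_\infty$ and $l=dm-|\mathbf j|\ge0$. At most $(l+1)^d$ vectors $\mathbf j$ have given values of $m$ and $l$. For fixed $l$, summing two geometric series from their crossing point gives

$$\sum_m\min\{v^{1/2}2^{-l/2}2^{dm/2},\,2^l2^{-(s+d)m}\}\le K\,(v^{1/2}2^{-l/2})^{\frac{2(s+d)}{2s+3d}}\,(2^l)^{\frac d{2s+3d}}.$$

The right side equals $Kv^{(s+d)/(2s+3d)}2^{-ls/(2s+3d)}$. Since $s>0$, it remains summable in $l$ after multiplication by $(l+1)^d$. This bounds (18), and Lemma 1 completes the proof. ∎

The lower bounds rest on a construction in which the signal and the serial noise have the same law. Call a random function $\xi$ on $[0,1]^d$ a *perturbation* if its law is symmetric, $|\xi|\le1/4$, and its integral in each single variable is zero. Write $I\xi(\mathbf u)=\int_{[\mathbf 0,\mathbf u]}\xi\,d\lambda$. If $\theta$ is a realization of $\xi$, then $1+\theta$ and $1+\theta+\xi$ are copula densities.

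Let $m=2T$. Given $\theta$, a *basic block* is obtained by drawing a fresh $\xi$ and then $m$ independent vectors with density $1+\theta+\xi$. Each vector has unconditional density $1+\theta$.

From any block law we form a process by concatenating independent blocks and shifting time by an independent variable uniform on $\{1,\dots,m\}$. The process is strictly stationary. It is ergodic, because a shift-invariant event is also invariant for the i.i.d. sequence of blocks.

**Lemma 3.** *Suppose that for each $\theta$ we have a block law in which every vector has density $1+\theta$. Suppose also that this law is a mixture giving the basic block a weight $\pi\ge1/3$ that does not depend on $\theta$. Then every estimator has maximal risk at least $E\|I\xi\|_\infty/12$ over the resulting processes.*

**Proof.** Give $\theta$ the law of $\xi$. With probability at least $1/6$, independently of $\theta$, the times $1,\dots,T$ lie in a single block and that block is basic. Conditionally on this event, the joint law of $\theta$, the perturbation $\xi$ of that block and the sample is unchanged when $\theta$ and $\xi$ are exchanged. The conditional risk of $\check C$ is therefore

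$$\tfrac12E\{\|\check C-\Pi-I\theta\|_\infty+\|\check C-\Pi-I\xi\|_\infty\}\ge\tfrac12E\|I\theta-I\xi\|_\infty\ge\tfrac12E\|I\xi\|_\infty.$$

The last step is Jensen's inequality, since $E\,I\theta=0$. ∎

**Proof of Theorem 5.** We construct processes with uniform margins. Applying the quantile functions $F_i^{-1}$ then gives the prescribed margins. This transformation is invertible, and it preserves the copula, $v_n$ and pairwise independence.

In (i), (ii) and (iv) all blocks are basic. Let $\tau=\sup_{\mathbf u}E\{I\xi(\mathbf u)\}^2$. For $t\ne t'$, the covariance of $1\{\mathbf X_t\le\mathbf u\}$ and $1\{\mathbf X_{t'}\le\mathbf u\}$ equals $E\{I\xi(\mathbf u)\}^2$ times the probability that $t$ and $t'$ share a block. It vanishes for $|t-t'|\ge2T$. Hence, if $\tau\le T^{-\gamma}/8$, then for all $n$

$$v_n\le\frac1{4n}+\tau\min(1,4T/n)\le\frac1{4n}+\tau(4T/n)^\gamma\le n^{-\gamma}.\tag{19}$$

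(i) Let $\epsilon$ be a random sign and let $\mathbf V$ be independent of it and uniform on $[1/4,3/4]^d$. With $G_n$ as in (17), put $\xi(\mathbf u)=\epsilon\,\partial G_n(\mathbf u-\mathbf V)$. This is a perturbation, and $I\xi(\mathbf u)=\epsilon G_n(\mathbf u-\mathbf V)$. By (17),

$$\|I\xi\|_\infty\ge\kappa2^{-n}n^{d-1},\qquad\tau\le2^d\int G_n^2\,d\lambda\le K2^{-3n}n^{d-1}.$$

Let $n$ be the least integer with $2^{-n}\le\kappa_0T^{-\gamma/3}(\log T)^{-(d-1)/3}$, where $\kappa_0$ is a small constant. For large $T$ we have $(\gamma/3)\log T\le n\le\log T$ and $\tau\le T^{-\gamma}/8$. The result follows from (19) and Lemma 3.

(ii) Replace $G_n$ by $\kappa h^{s+d}\prod_i\vartheta(z_i/h)$, with $h\le1/4$. For small $\kappa$,

$$\|\xi\|_{C^s}\le1/4,\qquad\|I\xi\|_\infty=\kappa h^{s+d},\qquad\tau\le Kh^{2s+3d}.$$

Take $h=\kappa_0T^{-\gamma/(2s+3d)}$ and apply (19) and Lemma 3.

(iii) We first construct the perturbation and then cancel the pairwise dependence that it creates.

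*The perturbation.* Let $n=\lfloor T^{1/(4(d+s+1))}\rfloor$, $N=4n+1$ and $Q=N^d$, so that $Q\le KT^{1/4}$. Put $\chi(l)=1/l$ for $0<|l|\le n$, and $\chi(l)=0$ for all other integers. Let $V_1,\dots,V_d$ be independent and uniform on $\{n+1,\dots,3n\}$. Define $e_i\in\mathbb R^N$ by $e_i(k)=\chi(k-V_i)$. Each $e_i$ has sum zero and is supported in $\{1,\dots,N-1\}$.

The sums $\sum_{l=1}^n\sin(lx)/l$ are bounded uniformly in $n$ and $x$. Parseval's identity therefore gives, for $g\in\mathbb R^N$,

$$E(g^\top e_i)^2\le\frac1{2n}\sum_{z\in\mathbb Z}\Big\{\sum_kg_k\chi(k-z)\Big\}^2\le\frac KN\|g\|^2.$$

With an independent random sign $\epsilon$, let $e=\epsilon\kappa T^{-1/2}e_1\otimes\cdots\otimes e_d\in\mathbb R^Q$ and $\Sigma=E\,ee^\top$. For small $\kappa$ and large $T$,

$$\Sigma\mathbf 1=0,\qquad\Sigma\preceq\frac{\mathrm{Id}}{4Qm},\qquad\max_{\mathbf k}|e(\mathbf k)|\le\frac1{4Q},\tag{20}$$

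where $\preceq$ is the positive semidefinite order.

Fix a smooth probability density $b$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}b(y-l)=1$. One such density is a mollified uniform density on $[-1/2,1/2]$. We convert a label $\mathbf k\in\{1,\dots,N\}^d$ into the point $(\mathbf k+\mathbf Y)/N$ modulo $1$. Here $\mathbf Y$ is drawn afresh each time and has independent coordinates with density $b$. The label law $Q^{-1}\mathbf 1+e$ is converted into the density $1+\xi$, where

$$\xi(\mathbf u)=\epsilon\kappa T^{-1/2}\prod_i\zeta_i(u_i),\qquad\zeta_i(u)=N\sum_ke_i(k)\,b(Nu-k).$$

We have $\int_0^1\zeta_i=0$ and $\int_0^{V_i/N}\zeta_i=-\sum_{l=1}^n1/l$. Also $\|\xi\|_{C^s}\le KT^{-1/2}N^{d+s+1}\le1/4$ for large $T$. So $\xi$ is a perturbation, and

$$\|I\xi\|_\infty\ge\kappa T^{-1/2}(\log T)^d.\tag{21}$$

*The block law.* Let $\theta$ correspond to a realization $e'$ of $e$, and put $p=Q^{-1}\mathbf 1+e'$. All entries of $p$ are at least $1/(2Q)$. We describe three ways of generating $m$ labels. In each of them every label has law $p$, and we compute the matrix of joint probabilities at two distinct positions.

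(A) Draw $e$, and then $m$ independent labels from $p+e$. The matrix is $pp^\top+\Sigma$. After conversion to points, this is the basic block.

(B) Take $\lfloor mp_{\mathbf k}\rfloor$ copies of each label $\mathbf k$. Fill any remaining places by independent draws, with probabilities proportional to the fractional parts of the $mp_{\mathbf k}$. Then put the $m$ labels in uniformly random order. The vector of counts has mean $mp$. Its covariance matrix $R$ is that of the multinomial part, so $0\preceq R\preceq\mathrm{Id}$ and $R\mathbf 1=0$. The matrix of joint probabilities is

$$\frac{m^2pp^\top+R-m\operatorname{diag}(p)}{m(m-1)}=pp^\top-S,\qquad S=\frac{\operatorname{diag}(p)-pp^\top-R/m}{m-1}.$$

We have $S\mathbf 1=0$. For $g$ orthogonal to $\mathbf 1$,

$$g^\top\{\operatorname{diag}(p)-pp^\top\}g=\min_{z\in\mathbb R}\sum_{\mathbf k}p_{\mathbf k}(g_{\mathbf k}-z)^2\ge\frac{\|g\|^2}{2Q}.$$

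Since $m\ge4Q$ for large $T$, it follows that $g^\top Sg\ge\|g\|^2/(4Qm)$. By (20), $S-\Sigma$ is positive semidefinite and annihilates $\mathbf 1$. Its trace $\ell$ is at most $1/(m-1)$.

(C) Write $S-\Sigma=\sum_l\ell_lg_lg_l^\top$, with positive eigenvalues $\ell_l$ and unit eigenvectors $g_l$ orthogonal to $\mathbf 1$. Let $e^*$ take each of the values $\pm\ell^{1/2}g_l$ with probability $\ell_l/(2\ell)$, and let $e^*=0$ if $\ell=0$. Then $e^*$ has mean zero and covariance $S-\Sigma$. Its entries are at most $(m-1)^{-1/2}\le1/(2Q)$ in absolute value, for large $T$, so $p+e^*$ is a probability vector. Draw $e^*$, and then $m$ independent labels from $p+e^*$. The matrix is $pp^\top+S-\Sigma$.

Now choose (A), (B) or (C) with probability $1/3$ each. The three matrices average to $pp^\top$, so the labels in a block are pairwise independent. The converted points are then pairwise independent with density $1+\theta$. Different blocks are independent, so for every value of the time shift any two observations have the same product law. The process therefore belongs to $\mathcal P(s)$. Lemma 3 and (21) give the result.

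(iv) Use the process of part (i) with $\theta=0$. With probability at least $1/2$ the sample lies in one block. Given this event and $\xi$, the sample is i.i.d., with the prescribed margins and copula $\Pi+I\xi$. By Theorem 3(iii), applied conditionally, each of the estimators considered is within $KT^{-1/2}(\log T)^d$ of $\Pi+I\xi$ in mean uniform distance. Its risk at $\Pi$ is therefore at least

$$\tfrac12\left\{\kappa T^{-\gamma/3}(\log T)^{2(d-1)/3}-KT^{-1/2}(\log T)^d\right\}.$$

The second term is negligible, since $\gamma\le1$. ∎
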